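\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\cl}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Conditional Independence among All Coordinate Projections\\ of a Poisson Point Process with Positive Analytic Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Routh identified conditional independence under an infinite measure with classical conditional independence of two projections of a Poisson point process given a third. We ask what remains when one conditions on several projections, so that the matching of their points is unknown. Consider an infinite mean measure on the open positive orthant that is finite away from the origin and whose margins have positive real-analytic densities. For such a measure, we determine every conditional independence relation among the coordinate projections: the only ones are those forced by cut vertices of an explicit graph. In particular, the one-dimensional projections form a Markov random field on the extremal graph if and only if it is a block graph. Necessity follows from a local obstruction, which requires only locally finite margins and a positive $C^2$ density near a single point. Its proof combines a large deviation estimate with an irreducibility argument for a covariance determinant.
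\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Let $V=\{1,\ldots,d\}$, and let $\Lambda$ be a Borel measure on $\R^V\setminus\{0_V\}$ that is finite on sets bounded away from the origin. The main examples are exponent measures and L\'evy measures. For $I\subseteq V$, let $\Lambda_I$ be the image of $\Lambda$ under $y\mapsto y_I=(y_v)_{v\in I}$. Building on \cite{EH}, Engelke, Ivanovs and Strokorb \cite{EIS} defined a relation $A\perp B\mid C\ [\Lambda]$ for disjoint $A,B,C\subseteq V$. It asks for classical conditional independence under each normalized restriction of $\Lambda_{A\cup B\cup C}$ to a product set bounded away from the origin. Graphical models for extremes \cite{survey} and for L\'evy processes \cite{EIT} rest on this relation.

Bai and Routh \cite{BR} gave it a classical meaning. Let $\xi$ be a Poisson point process with mean measure $\Lambda$, let $\xi_I$ be its image under $y\mapsto y_I$, and write $\xi_v=\xi_{\{v\}}$. Their Theorem 1.2 states that
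\begin{equation}\label{eq:BR}
A\perp B\mid C\ [\Lambda]\quad\Longleftrightarrow\quad \xi_A\perp\xi_B\mid\xi_C .
\end{equation}
It needs an explosiveness condition, which holds whenever $\Lambda$ is infinite and does not charge the coordinate hyperplanes.

One would like to conclude that an extremal graphical model is an ordinary Markov random field, with the variable $\xi_v$ at vertex $v$. This field is a basic object of extreme value theory, being the joint limit of the upper order statistics of the $d$ components. But the conclusion does not follow from \eqref{eq:BR}. The process $\xi_C$ records which coordinate values belong to the same point, while the family $(\xi_c)_{c\in C}$ does not. Conditioning on this family means averaging over all matchings of several infinite lists.

We determine the conditional independence structure of the whole family $(\xi_I)_{I\subseteq V}$ when the margins of $\Lambda$ have positive analytic densities. The answer involves the following graph.

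\begin{Def}\label{Def:graph}
Suppose $\Lambda_D$, $D\subseteq V$, is concentrated on a product of open sets and has a positive continuous density $\lambda_D$ there. The graph $G_D$ has vertex set $D$. Distinct $u,v\in D$ are non-adjacent if and only if $\lambda_D(y)=f(y_{D\setminus\{u\}})\,g(y_{D\setminus\{v\}})$ for some functions $f,g$.
\end{Def}

For infinite $\Lambda$, this is the usual extremal graph of $\Lambda_D$; see \cite[Section 4.3]{EIS}. A \emph{block} of a graph is a maximal connected subgraph that has no cut vertex of its own. Two distinct vertices lie in a common block exactly when they are adjacent or lie on a common cycle. A \emph{block graph} is a graph all of whose blocks are complete.

\begin{Thm}\label{Thm:intro}
Suppose $\Lambda$ is infinite and concentrated on $(0,\infty)^V$. Let $A,B,C\subseteq V$ be disjoint, with $A,B$ nonempty, and put $D=A\cup B\cup C$. If $\Lambda_D$ has a positive real-analytic density on $(0,\infty)^D$, then
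\[
(\xi_a)_{a\in A}\perp(\xi_b)_{b\in B}\mid(\xi_c)_{c\in C}
\]
holds if and only if no block of $G_D$ meets both $A$ and $B$.
\end{Thm}

\begin{Cor}\label{Cor:intro}
Suppose $\Lambda$ is infinite, concentrated on $(0,\infty)^V$, and has a positive real-analytic density there. Let $\overline{G}_V$ be obtained from $G_V$ by making every block complete. Then $(\xi_v)_{v\in V}$ has the global Markov property with respect to a graph $G$ if and only if $G\supseteq\overline{G}_V$. In particular, it is a Markov random field on $G_V$ if and only if $G_V$ is a block graph.
\end{Cor}

Homogeneity is not assumed, and there are no exceptional parameter values. For instance, in every H\"usler--Reiss model whose graph is a cycle or a two-dimensional grid, any two of the $\xi_v$ are dependent given the others.

Theorem \ref{Thm:intro} is a special case of Theorem \ref{Thm:general}. That result decides
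\[
(\xi_I)_{I\in\cl A}\perp(\xi_I)_{I\in\cl B}\mid(\xi_I)_{I\in\cl C}
\]
for arbitrary, possibly overlapping, families $\cl A,\cl B,\cl C$ of subsets of $V$, under an assumption weaker than analyticity. The relations that hold all arise by applying the marking construction of \cite{BR} at cut vertices. The main work is to show that there are no others. This is done in Theorem \ref{Thm:local}, which inspects the mean measure near one point only and allows mass on lower-dimensional faces.

The closest earlier results concern two other ways of observing $\xi$. If only the largest value of each coordinate is kept, a homogeneous $\Lambda$ yields a max-stable vector. Papastathopoulos and Strokorb \cite{PS} proved that conditional independence then implies independence, provided that the vector has a positive continuous density. If the matching is kept, either directly \cite{BR} or through time marks \cite{EIT}, all relations of $\Lambda$ become classical. Theorem \ref{Thm:intro} settles the case in between, where all values are kept and the matching is lost. Block graphs have been used in extremes for their tractability \cite{EH,AS,PW}, and Corollary \ref{Cor:intro} characterizes them by a Markov property. Unmatched data also appear in the broken sample problem \cite{BH,JWX}, where the question is whether dependence between two lists can be detected.

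Our proof reduces the problem to zeros in the inverse covariance matrix of a binary random vector. Loh and Wainwright \cite{LW} showed that such a matrix respects the graph when the graph has singleton separators, and that this can fail for a cycle. The role of blocks is also suggested by Mayer's expansion of the free energy in $2$-connected diagrams \cite{Mayer}. However, the terms of that expansion can have either sign, and we must exclude cancellation for the given measure. Proposition \ref{Pro:algebra} does so by following one irreducible factor of the covariance determinant around a cycle.

Section \ref{Sec:prelim} collects background material. Section \ref{Sec:local} proves the local obstruction, and Section \ref{Sec:general} derives the characterization and discusses its assumptions.

\section{Preliminaries}\label{Sec:prelim}

We use the following facts about a Poisson point process $\xi$ with $\sigma$-finite mean measure $\Lambda$; see \cite[Chapters 3 and 5]{LP}.
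\begin{enumerate}[label=(P\arabic*)]
\item Restrictions of $\xi$ to disjoint sets are independent. If $\Lambda(Q)<\infty$, the restriction to $Q$ has, on configurations with $n$ points, the law obtained from $e^{-\Lambda(Q)}(\Lambda|_Q)^{\otimes n}/n!$ by forgetting the order of the points.
\item If $f>0$ is bounded, measurable and equal to $1$ outside a set of finite measure, then $\E\prod_{x\in\xi}f(x)=\exp\int(f-1)\,d\Lambda$.
\item Marking the points independently according to a probability kernel $\kappa$ gives a Poisson point process with mean measure $\Lambda\otimes\kappa$.
\end{enumerate}

We also need the Markov property on trees \cite{LDLL}. Suppose random elements are indexed by a finite rooted tree and listed with parents before children. Suppose each is conditionally independent of its predecessors given its parent. Then, given the elements in any set $S$ of nodes, the families indexed by the components of the complement of $S$ are independent.

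Finally, let $K$ be a finite set and let $w(S)>0$ for $S\subseteq K$. Put
\[
Z(z)=\sum_{S\subseteq K}w(S)z^S,\qquad z^S=\prod_{v\in S}z_v .
\]
For $z\in(0,\infty)^K$, consider a random subset of $K$ with law $q_z(S)=w(S)z^S/Z(z)$. Denote the mean of its indicator vector by $m(z)$ and the covariance matrix by $\Sigma(z)$. By the theory of exponential families \cite[Chapter 3]{WJ}, $\Sigma(z)$ is positive definite and $z\mapsto m(z)$ is a diffeomorphism onto $(0,1)^K$. Moreover, the Legendre transform
\[
\Psi(m)=\sup_{z\in(0,\infty)^K}\Big\{\sum_{v\in K}m_v\log z_v-\log Z(z)\Big\},\qquad m\in(0,1)^K,
\]
is smooth, the supremum is attained where $m(z)=m$, and
\begin{equation}\label{eq:legendre}
\Psi(m(z))=\sum_Sq_z(S)\log\frac{q_z(S)}{w(S)},\qquad \nabla^2\Psi(m(z))=\Sigma(z)^{-1}.
\end{equation}

\begin{Lem}\label{Lem:types}
Let $m\in(0,1)^K$ be rational, and let $p_n(m)$ be the coefficient of $\prod_vz_v^{nm_v}$ in $Z(z)^n$. As $n\to\infty$ with $nm$ integral,
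\[
p_n(m)\ge\exp\{-n\Psi(m)-O(\log n)\}.
\]
\end{Lem}
\begin{proof}
Let $q=q_z$, where $m(z)=m$, and take $\lfloor nq(S)\rfloor$ copies of each $S$. The number of sets falls short of $n$ by an integer $r\le2^{|K|}$. The number of sets containing $v$ falls short of $nm_v$ by an integer $r_v\in[0,r]$. Add $r$ sets such that each $v$ lies in exactly $r_v$ of them. All orderings of the resulting $n$ sets contribute to $p_n(m)$. By Stirling's formula, their total weight is
\[
\exp\Big\{-n\sum_Sq(S)\log\frac{q(S)}{w(S)}+O(\log n)\Big\},
\]
and \eqref{eq:legendre} gives the claim.
\end{proof}

\section{A local obstruction to conditional independence of projections}\label{Sec:local}

In this section, $J$ is a finite set and $\xi$ is a Poisson point process on $\prod_{j\in J}\R^{d_j}$ with an arbitrary $\sigma$-finite mean measure $\Lambda$. We write $\xi_j$ and $\Lambda_j$ for the projections onto the $j$th factor.

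\begin{Thm}\label{Thm:local}
Let $x^*=(x_j^*)_{j\in J}$ be a point such that each $\Lambda_j$ is finite on a neighborhood of $x_j^*$, and $\Lambda$ has a positive $C^2$ density $\lambda$ on a neighborhood of $x^*$. Join distinct $u,v\in J$ by an edge when the $d_u\times d_v$ matrix
\[
\mathsf H_{uv}=\nabla_{x_u}\nabla_{x_v}^{\top}\log\lambda(x^*)
\]
is nonzero. If distinct $a,b\in J$ lie in a common block of this graph, then $\xi_a$ and $\xi_b$ are not conditionally independent given $(\xi_j)_{j\ne a,b}$.
\end{Thm}

The proof is given at the end of the section, after two propositions.

\subsection{Reduction to binary models}

Let $a,b\in K\subseteq J$ with $a\ne b$. Choose points $x_j^0\in\R^{d_j}$ for $j\in J$, and $x_j^1\ne x_j^0$ for $j\in K$. For $S\subseteq K$, let $x^S$ have $j$th component $x_j^1$ if $j\in S$, and $x_j^0$ otherwise.

\begin{Pro}\label{Pro:reduction}
Suppose each $\Lambda_j$ is finite near the chosen points of $\R^{d_j}$, and $\Lambda$ has a positive continuous density $\lambda$ near every $x^S$. Define $\Sigma$ from the weights $w(S)=\lambda(x^S)$. If $\xi_a\perp\xi_b\mid(\xi_j)_{j\ne a,b}$, then
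\[
\big(\Sigma(z)^{-1}\big)_{ab}=0\qquad\text{for all }z\in(0,\infty)^K .
\]
\end{Pro}

The idea is to require $n$ points of every projection to fall near the chosen values. For large $n$, the cheapest way to achieve this is with about $n$ points of $\xi$ near the $x^S$. The rest of the process then has no effect on the exponential rate.

\begin{proof}
Fix $\varepsilon>0$. Let $Q_j^i$ be the cube of side $\delta$ centered at $x_j^i$. Put $Q_j=Q_j^0\cup Q_j^1$ for $j\in K$, and $Q_j=Q_j^0$ otherwise. Write $Q=\prod_jQ_j$ and $\gamma=\delta^{\sum_jd_j}$. Choose $\delta$ so small that the cubes in each factor are disjoint, $\Lambda_j(Q_j)<\infty$, and
\begin{equation}\label{eq:flat}
e^{-\varepsilon}w(S)\le\lambda\le e^{\varepsilon}w(S)\quad\text{on the product cube centered at }x^S .
\end{equation}
For rational $m\in(0,1)^K$ and $n$ with $nm$ integral, define the event
\[
\cl E_n(m)=\big\{\xi_j(Q_j)=n\text{ for }j\in J,\quad \xi_j(Q_j^1)=nm_j\text{ for }j\in K\big\}.
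\]
Write $X=(\xi_j)_{j\ne a,b}$. Below, $n\to\infty$ while $\varepsilon$, $\delta$ and $m$ stay fixed.

\medskip
\noindent$\bullet$ \emph{Upper bound.}
Choose $z$ with $m(z)=m$, and let $r\ge1$. The points having some, but not all, of their components in the sets $Q_j$ form a set of finite $\Lambda$-measure. Hence (P2) and \eqref{eq:flat} give
\[
\P(\cl E_n(m))\,r^{n|J|}\prod_{j\in K}z_j^{nm_j}
\le\E\Big[\prod_{j\in J}r^{\xi_j(Q_j)}\prod_{j\in K}z_j^{\xi_j(Q_j^1)}\Big]
\le\exp\big\{e^\varepsilon\gamma Z(z)r^{|J|}+cr^{|J|-1}\big\},
\]
where $c$ does not depend on $r$. Taking $r^{|J|}=n/(\gamma Z(z))$, we obtain
\begin{equation}\label{eq:upper}
\P(\cl E_n(m))\le(\gamma/n)^n\exp\{-n\Psi(m)+e^\varepsilon n+o(n)\}.
\end{equation}

\medskip
\noindent$\bullet$ \emph{Lower bound.}
Write $\xi=\zeta+\eta$, where $\zeta$ is the restriction to $Q$. Let $\Omega_0$ be the event that $\eta_j(Q_j)=0$ for all $j\in J$. It has positive probability because $\sum_j\Lambda_j(Q_j)<\infty$.

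By (P1) and \eqref{eq:flat}, the law of $\zeta$ dominates
\[
\frac{e^{-\Lambda(Q)}e^{-\varepsilon n}\gamma^n}{n!}\sum_{S_1,\ldots,S_n\subseteq K}w(S_1)\cdots w(S_n)\,U_{S_1,\ldots,S_n}.
\]
Here $U_{S_1,\ldots,S_n}$ is the law of the configuration of $n$ independent points, the $l$th of which is uniform on the product cube centered at $x^{S_l}$. Keep only the terms in which each $j\in K$ belongs to exactly $nm_j$ of the sets. Their weights sum to $p_n(m)$. In all these terms the projections have the same joint law: they are independent, and each consists of prescribed numbers of independent uniform points in its cubes.

Add to such projections those of an independent copy of $\eta$ conditioned on $\Omega_0$. Let $M_n$ be the resulting law of the components with $j\ne a,b$. This is a probability measure that \emph{does not dep on $m_a$ or $m_b$}. For every measurable set $F$, we have shown that
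\begin{equation}\label{eq:lower}
\P(\cl E_n(m),\,X\in F)\ge L_n(m)M_n(F),
\end{equation}
where, by Lemma \ref{Lem:types},
\begin{equation}\label{eq:L}
L_n(m)=\P(\Omega_0)\frac{e^{-\Lambda(Q)}e^{-\varepsilon n}\gamma^np_n(m)}{n!}
\ge(\gamma/n)^n\exp\{-n\Psi(m)+(1-\varepsilon)n+o(n)\}.
\end{equation}

\medskip
\noindent$\bullet$ \emph{Use of conditional independence.}
Take rational vectors $m^{ik}\in(0,1)^K$, $i,k\in\{1,2\}$, that agree outside $\{a,b\}$, with $m^{ik}_a$ depending only on $i$ and $m_b^{ik}$ only on $k$. Let $n$ run through multiples of their denominators, and put $\pi_{ik}=\P(\cl E_n(m^{ik})\mid X)$.

The event $\cl E_n(m^{ik})$ is the intersection of an event of $\xi_a$ indexed by $i$, an event of $\xi_b$ indexed by $k$, and a fixed event of $X$. Conditional independence therefore gives
\[
\pi_{11}\pi_{22}=\pi_{12}\pi_{21}\quad\text{a.s.}
\]
The measure $M_n$ is the same for all four vectors. By \eqref{eq:lower}, it has a density $f$ with respect to the law of $X$, and $\pi_{ik}\ge L_n(m^{ik})f(X)$ a.s. Since $\E f(X)=1$, the Cauchy--Schwarz inequality yields
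\[
L_n(m^{11})L_n(m^{22})\le\big(\E\sqrt{\pi_{11}\pi_{22}}\big)^2=\big(\E\sqrt{\pi_{12}\pi_{21}}\big)^2\le\P(\cl E_n(m^{12}))\,\P(\cl E_n(m^{21})).
\]
Insert \eqref{eq:upper} and \eqref{eq:L}, and let $n\to\infty$. This gives
\[
\Psi(m^{12})+\Psi(m^{21})-\Psi(m^{11})-\Psi(m^{22})\le2(e^\varepsilon-1+\varepsilon).
\]
The left-hand side does not depend on $\varepsilon$, and it changes sign when the two values of $m_b$ are exchanged. It is therefore zero. By continuity this extends to irrational vectors, so $\partial^2\Psi/\partial m_a\partial m_b=0$ on $(0,1)^K$. Now apply \eqref{eq:legendre}.
\end{proof}

\subsection{Inverse covariances along a cycle}

For distinct $u,v\in K$ and $T\subseteq K\setminus\{u,v\}$, define the odds ratios
\[
\theta_{uv}(T)=\frac{w(T\cup\{u,v\})\,w(T)}{w(T\cup\{u\})\,w(T\cup\{v\})},\qquad\theta_{uv}=\theta_{uv}(\emptyset).
\]
The next result allows chords and interactions of any order.

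\begin{Pro}\label{Pro:algebra}
Let $|K|\ge3$, and arrange the elements of $K$ in a cycle. Suppose that for every ordered pair $(u,v)$ of neighbors on the cycle and every $t\in K\setminus\{u,v\}$,
\begin{equation}\label{eq:generic}
\theta_{uv}\ne1,\qquad\theta_{uv}(\{t\})\ne1,\qquad\theta_{uv}\ne\theta_{tv}.
\end{equation}
Then no entry of $\Sigma(z)^{-1}$ vanishes identically on $(0,\infty)^K$.
\end{Pro}

\begin{proof}
Multiplying $w$ by a constant and rescaling the $z_v$ leaves the odds ratios unchanged. So we may assume that $w(\emptyset)=w(\{v\})=1$ for all $v$, and hence $w(\{u,v\})=\theta_{uv}$.

For $L\subseteq K$, let $t_L(S)$ be the column vector $(1,(\mathbf 1_{\{v\in S\}})_{v\in L})$. Put
\[
W_L(z)=\frac1{z^L}\det\Big(\sum_{S\subseteq K}w(S)z^S\,t_L(S)t_L(S)^{\top}\Big).
\]
Row $v$ of this matrix is divisible by $z_v$, so $W_L$ is a polynomial. For positive $z$ it equals $Z^{|L|+1}\det\Sigma_{LL}/z^L$.

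The diagonal entries of $\Sigma^{-1}$ are positive. Suppose that $(\Sigma^{-1})_{ab}$ vanishes identically for some $a\ne b$. Jacobi's identity for complementary minors then gives
\begin{equation}\label{eq:jacobi}
W_K\,W_{K\setminus\{a,b\}}=W_{K\setminus\{a\}}\,W_{K\setminus\{b\}}
\end{equation}
for positive $z$, and hence as an identity of polynomials on $\mathbb C^K$. We exhibit an irreducible factor of $W_K$ that divides neither factor on the right.

\medskip
\noindent$\bullet$ \emph{Restriction to coordinate subspaces.}
Let $u\in L$. Divide each row $v\in L$ of the matrix by $z_v$, and then set $z_u=0$. Column $u$ vanishes except for its diagonal entry, which is $\partial_uZ$. Thus
\begin{equation}\label{eq:facet}
W_L=\partial_uZ\cdot W_{L\setminus\{u\}}\qquad\text{on }\{z_u=0\}.
\end{equation}
On the $z_v$-axis we have $W_{\{v\}}=1$ and $\partial_tZ=1+\theta_{tv}z_v$ for $t\ne v$. Iterating \eqref{eq:facet}, we find for $v\in L$ that
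\begin{equation}\label{eq:axis}
W_L=\prod_{t\in L\setminus\{v\}}(1+\theta_{tv}z_v)\qquad\text{on the }z_v\text{-axis}.
\end{equation}
Likewise, the restriction of $W_K$ to the $(z_u,z_v)$-plane is divisible by that of $W_{\{u,v\}}$. By the Cauchy--Binet formula, the latter equals
\begin{equation}\label{eq:conic}
1+\theta_{uv}(z_u+z_v+z_uz_v).
\end{equation}

\medskip
\noindent$\bullet$ \emph{Simple zeros.}
For an ordered pair $(u,v)$ of neighbors, let $p_{uv}\in\mathbb C^K$ be the point with $z_v=-1/\theta_{uv}$ and all other coordinates zero. By \eqref{eq:axis} and the third condition in \eqref{eq:generic}, the restriction of $W_K$ to the $z_v$-axis has a simple zero at $p_{uv}$. Hence, up to scalars, exactly one irreducible factor of $W_K$ over $\mathbb C$ vanishes at $p_{uv}$. Call it $\Phi_{uv}$.

An irreducible algebraic subset of $\{W_K=0\}$ lies in the zero set of a single irreducible factor. So if such a subset contains two of the points $p_{uv}$, their factors coincide.

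\medskip
\noindent$\bullet$ \emph{Crossing an edge.}
The curve defined by \eqref{eq:conic} in the $(z_u,z_v)$-plane lies in $\{W_K=0\}$ and contains $p_{uv}$ and $p_{vu}$. It is irreducible, because the $2\times2$ coefficient matrix of \eqref{eq:conic} has determinant $\theta_{uv}-\theta_{uv}^2\ne0$. Therefore $\Phi_{uv}=\Phi_{vu}$.

\medskip
\noindent$\bullet$ \emph{Crossing a vertex.}
Let $v,v'$ be the two neighbors of $u$. By \eqref{eq:facet}, the set $\{z_u=0,\ \partial_uZ=0\}$ lies in $\{W_K=0\}$, and it contains $p_{uv}$ and $p_{uv'}$. We claim that
\[
\partial_uZ=\sum_{S\subseteq K\setminus\{u\}}w(S\cup\{u\})z^S
\]
is irreducible. It has degree one in each of its variables. A nontrivial factorization would thus split $K\setminus\{u\}$ into two nonempty sets, one for each factor. It would follow that $\theta_{ss'}(\{u\})=1$ whenever $s$ and $s'$ lie in different sets. But the cycle with $u$ removed is connected, so some such $s,s'$ are neighbors. This contradicts the second condition in \eqref{eq:generic}. The claim follows, and therefore $\Phi_{uv}=\Phi_{uv'}$.

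\medskip
Going around the cycle, we see that all the $\Phi_{uv}$ equal one irreducible polynomial $\Phi$. Let $v$ be a neighbor of $a$. Then $\Phi(p_{av})=0$, whereas \eqref{eq:axis} and \eqref{eq:generic} give
\[
W_{K\setminus\{a\}}(p_{av})=\prod_{t\in K\setminus\{a,v\}}\Big(1-\frac{\theta_{tv}}{\theta_{av}}\Big)\ne0 .
\]
So $\Phi$ does not divide $W_{K\setminus\{a\}}$. In the same way, it does not divide $W_{K\setminus\{b\}}$. This contradicts \eqref{eq:jacobi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:local}]
If $a$ and $b$ are adjacent, let $K=\{a,b\}$. Otherwise let $K$ be the vertex set of a cycle through $a$ and $b$. For vectors $e_j\in\R^{d_j}$ and small $\tau>0$, set $x_j^0=x_j^*$ for $j\in J$, and $x_j^1=x_j^*+\tau e_j$ for $j\in K$. Let $w(S)=\lambda(x^S)$. Since $\log\lambda$ is $C^2$,
\begin{equation}\label{eq:taylor}
\log\theta_{uv}(T)=\tau^2e_u^{\top}\mathsf H_{uv}e_v+o(\tau^2)
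\end{equation}
for all distinct $u,v\in K$ and all $T\subseteq K\setminus\{u,v\}$.

In the adjacent case, choose $e_a^{\top}\mathsf H_{ab}e_b\ne0$. For small $\tau$ we have $\theta_{ab}\ne1$. The two binary variables are then correlated, so $(\Sigma^{-1})_{ab}\ne0$.

In the cycle case, let $(u,v)$ be neighbors and let $t\in K\setminus\{u,v\}$. Because $\mathsf H_{uv}\ne0$, both
\[
e_u^{\top}\mathsf H_{uv}e_v\qquad\text{and}\qquad e_u^{\top}\mathsf H_{uv}e_v-e_t^{\top}\mathsf H_{tv}e_v
\]
are nonzero polynomials in $(e_j)_{j\in K}$. Choose the vectors so that none of these finitely many polynomials vanishes. By \eqref{eq:taylor}, condition \eqref{eq:generic} holds for small $\tau$. Proposition \ref{Pro:algebra} then shows that $(\Sigma^{-1})_{ab}$ does not vanish identically.

In both cases, Proposition \ref{Pro:reduction} applies for small $\tau$ and excludes conditional independence.
\end{proof}

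\section{General families of projections}\label{Sec:general}

We return to the setting of Section \ref{Sec:intro}. Let $\cl A,\cl B,\cl C$ be families of nonempty subsets of $V$, where only $\cl C$ may be empty. Put
\[
C=\bigcup_{I\in\cl C}I,\qquad A=\bigcup_{I\in\cl A}I\setminus C,\qquad B=\bigcup_{I\in\cl B}I\setminus C,\qquad D=A\cup B\cup C .
\]
The following conditions replace analyticity.

\begin{Ass}\label{Ass:main}~
\begin{enumerate}[label=(\roman*)]
\item $\Lambda$ is infinite, finite on sets bounded away from the origin, and concentrated on $\prod_{v\in V}U_v$, where each $U_v\subseteq\R\setminus\{0\}$ is open.
\item $\Lambda_D$ has a positive continuous density $\lambda_D$ on $U_D=\prod_{v\in D}U_v$.
\item There is a point $y^*\in U_D$ near which $\lambda_D$ is $C^2$, such that $\partial_u\partial_v\log\lambda_D(y^*)\ne0$ for every edge $uv$ of $G_D$.
\end{enumerate}
\end{Ass}

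\begin{Rem}\label{Rem:analytic}
Condition (iii) is automatic if $U_D=(0,\infty)^D$ and $\lambda_D$ is positive and real-analytic. Indeed, for an edge $uv$, the analytic function $\partial_u\partial_v\log\lambda_D$ is not identically zero. It is thus nonzero on a dense open set, and finitely many such sets have a common point.
\end{Rem}

\begin{Lem}\label{Lem:basic}
Under Assumption \ref{Ass:main}(i)--(ii), the following hold.
\begin{enumerate}[label=(\alph*)]
\item The graph $G_D$ is connected.
\item If $I,I'\subseteq D$ intersect, then $(\xi_I,\xi_{I'})$ and $\xi_{I\cup I'}$ generate the same $\sigma$-field up to null sets.
\end{enumerate}
\end{Lem}
\begin{proof}
By the Hammersley--Clifford theorem \cite[Theorem 3.9]{Lau}, whose proof by M\"obius inversion applies to any positive function, $\lambda_D$ factorizes over the cliques of $G_D$. If $G_D$ were disconnected, $\Lambda_D$ would be a product of two nonzero measures. Each margin $\Lambda_I$ is finite on compact subsets of $U_I$, so both factors would be finite. This contradicts (i) and proves (a).

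For $v\in I\cap I'$, the measure $\Lambda_v$ is diffuse and $\sigma$-finite. So the points of $\xi$ have distinct $v$th coordinates a.s. The points of $\xi_I$ and $\xi_{I'}$ can be matched through this coordinate, which proves (b).
\end{proof}

By part (b), intersecting members of $\cl C$ can be merged. \emph{From now on, the members of $\cl C$ are taken to be disjoint.} Members of $\cl A$ and $\cl B$ may still meet each other and the members of $\cl C$.

\begin{Def}\label{Def:H}
Suppose $A\cap B=\emptyset$. The colored graph $H$ is built from $G_D$ as follows.
\begin{enumerate}[label=(\arabic*)]
\item Identify the vertices in each member of $\cl C$ to a single vertex. The vertices of the resulting graph form a partition of $D$ and are called \emph{base vertices}.
\item For each $I\in\cl A$, and separately for each $I\in\cl B$, add a \emph{new vertex} joined to the base vertices that meet $I$.
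\item Color the vertices of $A$ and the new vertices from $\cl A$ red. Color the vertices of $B$ and the new vertices from $\cl B$ blue. The members of $\cl C$ stay uncolored.
\end{enumerate}
\end{Def}

\begin{Thm}\label{Thm:general}
Under Assumption \ref{Ass:main}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $(\xi_I)_{I\in\cl A}\perp(\xi_I)_{I\in\cl B}\mid(\xi_I)_{I\in\cl C}$.
\item $A\cap B=\emptyset$, and no block of $H$ contains both a red and a blue vertex.
\end{enumerate}
\end{Thm}

\begin{proof}
\noindent$\bullet$ (a)$\Rightarrow$(b).

Suppose $v\in A\cap B$, and let $F\subset U_v$ be a compact interval of positive length. Then $\xi_v(F)$ is conditionally independent of itself given $(\xi_I)_{I\in\cl C}$. It is therefore a.s.\ a function of $\xi_C$, or a constant if $C=\emptyset$. The latter is impossible, since $0<\Lambda_v(F)<\infty$. If $C\ne\emptyset$, let $\kappa$ be the conditional law of $y_v$ given $y_C$ under $\Lambda$. Positivity of $\lambda_D$ gives $0<\kappa(F\mid y_C)<1$ for $\Lambda_C$-a.e.\ $y_C$. By (P3),
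\[
\E\,\mathrm{Var}\big(\xi_v(F)\mid\xi_C\big)=\int\kappa(F\mid y_C)\big(1-\kappa(F\mid y_C)\big)\,\Lambda_C(dy_C)>0,
\]
which is again a contradiction. Thus $A\cap B=\emptyset$.

Next we construct a Poisson point process with one component for each vertex of $H$. A base vertex $I$ has the component $y_I$. For a new vertex coming from $I\in\cl A$ or $I\in\cl B$, choose a compact neighborhood $O_I\subset U_I$ of $y_I^*$. Attach to each point $y_I$ of $\xi_I$ the mark
\[
x_I=(y_I+N)\,\mathbf 1_{\{y_I\in O_I\}}\in\R^I,
\]
where the vectors $N$ are standard normal and independent over all points and all new vertices. The points of $\xi_I$ correspond bijectively to those of $\xi_D$. So this is an independent marking of $\xi_D$, and by (P3) it produces a Poisson point process.

Consider the point with $y=y^*$ and $x_I=y_I^*$ at every new vertex. Near it, the new mean measure has a density proportional to
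\[
\lambda_D(y)\prod_{\text{new vertices }I}\exp\{-\|x_I-y_I\|^2/2\}.
\]
Each margin is finite near the corresponding component of this point. For a new vertex, this holds because $y_I^*\ne0$ and $\Lambda_I(O_I)<\infty$. By Assumption \ref{Ass:main}(iii), the graph that Theorem \ref{Thm:local} associates with this point is exactly $H$.

The projections at red vertices are functions of $(\xi_I)_{I\in\cl A}$ and of the normal vectors used at red vertices. The analogous statement holds for blue. The two collections of normal vectors are independent of each other and of $\xi$. Hence (a) implies that the red projections are conditionally independent of the blue ones given the uncolored ones. By weak union, any one red projection is conditionally independent of any one blue projection given all the others. Theorem \ref{Thm:local} shows that their vertices do not share a block.

\medskip
\noindent$\bullet$ (b)$\Rightarrow$(a).

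We iterate the marking construction of \cite[Proposition 3.3]{BR}. By Lemma \ref{Lem:basic}(a), $H$ is connected and stays connected when a new vertex is removed. Consequently, all cut vertices of $H$ are base vertices. Also, each new vertex lies in a single block, together with all its neighbors.

Order the blocks $\beta_1,\ldots,\beta_r$ so that, for $j\ge2$, the block $\beta_j$ meets the union of its predecessors in exactly one vertex $s_j$. Let $D_j\subseteq D$ be the union of the base vertices of $\beta_j$, and put $D_{\le j}=D_1\cup\cdots\cup D_j$. Every clique of $G_D$ lies in some $D_j$, so
\[
\lambda_D(y)=\prod_{j=1}^rf_j(y_{D_j})
\]
with positive measurable $f_j$.

Integrate $f_r$ over the coordinates in $D_r\setminus s_r$. The result is a function of $y_{s_r}$, which is finite a.e.\ because $\Lambda_{D_{\le r-1}}$ is $\sigma$-finite. Divide $f_r$ by this function, and multiply the factor of an earlier block containing $s_r$ by it. Repeating the procedure gives
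\[
\Lambda_{D_{\le j}}=\Lambda_{D_{\le j-1}}\otimes\kappa_j,\qquad j=2,\ldots,r,
\]
where the probability kernel $\kappa_j$ depends only on $y_{s_j}$. By (P3), the conditional law of $\xi_{D_j}$ given $\xi_{D_{\le j-1}}$ is that of an independent $\kappa_j$-marking of $\xi_{s_j}$. Therefore
\begin{equation}\label{eq:step}
\xi_{D_j}\perp\xi_{D_{\le j-1}}\mid\xi_{s_j}.
\end{equation}

Form the tree whose nodes are the blocks and the base vertices, each block being joined to the base vertices it contains. Root it at $\beta_1$. Place $\xi_{D_j}$ at $\beta_j$ and $\xi_I$ at a base vertex $I$. List the nodes by letting each block be followed by its children. The element at a base vertex is a function of the element at its parent. Together with \eqref{eq:step}, this shows that the Markov property on trees from Section \ref{Sec:prelim} applies.

Call a block red or blue if it contains a vertex of that color. By (b), no block is both. A red block is adjacent only to red or uncolored base vertices, and a red base vertex only to red blocks. So the uncolored base vertices separate the red blocks from the blue ones. The elements at red blocks are thus conditionally independent of those at blue blocks given $(\xi_I)_{I\in\cl C}$. Finally, each $I\in\cl A$ is contained in $D_j$ for a red block $\beta_j$, namely the block of its new vertex. The same holds for $\cl B$ and blue, and (a) follows.
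\end{proof}

For disjoint nonempty $A,B,C$ and $\cl A=\{A\}$, $\cl B=\{B\}$, $\cl C=\{C\}$, condition (b) says that no edge of $G_D$ joins $A$ to $B$. This agrees with \eqref{eq:BR}.

\begin{proof}[Proof of Theorem \ref{Thm:intro} and Corollary \ref{Cor:intro}]
Assumption \ref{Ass:main} holds by Remark \ref{Rem:analytic}. When all three families consist of singletons, $H$ is $G_D$ with a pendant vertex of the same color attached to each vertex of $A\cup B$. So Theorem \ref{Thm:general} gives Theorem \ref{Thm:intro}.

Suppose $(\xi_v)$ is Markov with respect to $G$, and $a,b$ are not adjacent in $G$. Theorem \ref{Thm:intro} with $D=V$ shows that $a,b$ share no block of $G_V$. Hence $G\supseteq\overline G_V$.

Conversely, let $G\supseteq\overline G_V$, and let $C$ separate $A$ from $B$ in $G$. Enlarge $A$ and $B$ to a partition of $V\setminus C$ with no edge of $G$ between the two parts. Then no block of $G_V$ meets both parts, and Theorem \ref{Thm:intro} with $D=V$ gives the required relation.
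\end{proof}

\begin{Eg}
The margins of a H\"usler--Reiss exponent measure with precision matrix $\Theta$ have positive analytic densities \cite{EH,survey}. The edges of $G_D$ are the nonzero off-diagonal entries of the Schur complement of $\Theta$ onto $D$. Theorem \ref{Thm:general} therefore reads every relation among the projections from $\Theta$.

Suppose in addition that $\Theta$ has nonpositive off-diagonal entries, so that it is a weighted graph Laplacian. Then $uv$ is an edge of $G_D$ exactly when $G_V$ contains a path from $u$ to $v$ with no interior vertex in $D$. If $G_V$ has no cut vertex, then neither does any $G_D$. In that case $(\xi_v)_{v\in V}$ satisfies no nontrivial conditional independence relation at all, however sparse $G_V$ may be.
\end{Eg}

\begin{Eg}
Corollary \ref{Cor:intro} fails for singular measures. Let $G$ be any connected graph on $V$. Let $\Lambda$ be the image of
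\[
e^{-(t+n_1)}\exp\Big\{-\sum_{uv\in G}(n_u-n_v)^2\Big\}\,dt,\qquad t\in[0,1),\quad n\in\mathbb Z^V,
\]
under $y_v=e^{t+n_v}$, with counting measure in $n$. This is a homogeneous exponent measure.

Any one coordinate determines $t$, and given $t$ the weights factorize over the edges of $G$. So $A\perp B\mid C\ [\Lambda]$ whenever $C$ separates $A$ from $B$ in $G$. Distinct points of $\xi$ have distinct values of $t$ a.s., and hence $(\xi_c)_{c\in C}$ determines $\xi_C$. By \eqref{eq:BR}, $(\xi_v)_{v\in V}$ is a Markov random field on $G$, whether or not $G$ is a block graph.
\end{Eg}

\begin{Rem}
The implication (b)$\Rightarrow$(a) in Theorem \ref{Thm:general} does not use Assumption \ref{Ass:main}(iii). We do not know whether the converse holds for every positive continuous density. Our argument does not cover densities whose interactions are never all active at the same point. For measures that also charge lower-dimensional faces, Theorem \ref{Thm:local} still gives a necessary condition, but we do not obtain a full characterization.
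\end{Rem}

\begin{thebibliography}{99}

\bibitem{AS} S.~Asenova and J.~Segers. Extremes of Markov random fields on block graphs: max-stable limits and structured H\"usler--Reiss distributions. \emph{Extremes} 26 (2023), 433--468.

\bibitem{BR} S.~Bai and V.~Routh. Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399, 2026.

\bibitem{BH} Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probab. Theory Related Fields} 131 (2005), 528--552.

\bibitem{survey} S.~Engelke, M.~Hentschel, M.~Lalancette and F.~R\"ottger. Graphical models for multivariate extremes. arXiv:2402.02187, 2024.

\bibitem{EH} S.~Engelke and A.~S.~Hitz. Graphical models for extremes (with discussion). \emph{J. R. Stat. Soc. Ser. B} 82 (2020), 871--932.

\bibitem{EIS} S.~Engelke, J.~Ivanovs and K.~Strokorb. Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.

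\bibitem{EIT} S.~Engelke, J.~Ivanovs and J.~D.~Th{\o}stesen. L\'evy graphical models. arXiv:2410.19952, 2024.

\bibitem{JWX} S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Lau} S.~L.~Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{LDLL} S.~L.~Lauritzen, A.~P.~Dawid, B.~N.~Larsen and H.-G.~Leimer. Independence properties of directed Markov fields. \emph{Networks} 20 (1990), 491--505.

\bibitem{LW} P.-L.~Loh and M.~J.~Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. \emph{Ann. Statist.} 41 (2013), 3022--3049.

\bibitem{Mayer} J.~E.~Mayer and M.~Goeppert Mayer. \emph{Statistical Mechanics}. Wiley, 1940.

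\bibitem{PS} I.~Papastathopoulos and K.~Strokorb. Conditional independence among max-stable laws. \emph{Statist. Probab. Lett.} 108 (2016), 9--15.

\bibitem{PW} I.~Papastathopoulos and J.~Wadsworth. Geometric extremal graphical models and coefficients of extremal dependence on block graphs. arXiv:2601.00239, 2026.

\bibitem{WJ} M.~J.~Wainwright and M.~I.~Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.} 1 (2008), 1--305.

\end{thebibliography}

\end{document}
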